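# Near-Interpolators beyond Ridge: Norm Growth Determines the Trade-Off, and Bounds It without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear regressor of least norm among those with training error at most $\tau$, where $\tau$ is below the noise variance $\sigma^2$. For ridge regression with power-law spectra, Wang, Sonthalia and Hu found that faster growth of this norm goes together with a worse test error. We show that the growth rate alone fixes the test error. Take Gaussian covariates with any covariance, and any norm. If the least squared norm grows locally like $n^a$ and dominates that of the signal, then the test error converges to the root $E$ of
$$E+(a-1)\sqrt{\tau E}=a\sigma^2 .$$
For $\tau>0$, the same root is an upper bound for non-convex homogeneous penalties. For exact interpolation of noise, the relation is an identity at every sample size. When the eigenvalues are $i^{-\alpha}$ and $q\ge1$, the minimum $\ell_q$-norm interpolator has limiting test error $(\alpha-1+2/q)\sigma^2$, whenever this exceeds $\sigma^2$. The non-convex results come from two inequalities for planar sets.

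## 1 INTRODUCTION

Fitting data below the noise floor requires a large norm. Wang, Sonthalia and Hu (2024) studied this for ridge regression with covariance eigenvalues $i^{-\alpha}$. They proved that the expected squared norm grows at least like $n^\alpha$, so that bounds based on the size of the norm diverge. They also computed the trade-off between training and test error, and observed that it worsens as the norm grows faster.

In their model the spectrum sets both quantities, so the association could be a feature of power laws and of the Euclidean norm. This leads to our question: *does the rate of norm growth, by itself, determine how a near-interpolator generalizes?*

**Our results.** For Gaussian covariates it does. We measure the rate by fitting twice, on the whole sample and on a slightly smaller one. For every norm and covariance, the test error is an explicit function of this rate and the training error (Theorem 1.5). Without convexity, the same function is an upper bound (Theorem 1.4), which can be strict (Example 5.2).

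**Implications.** The norm does yield a generalization bound for near-interpolators, provided one uses its logarithmic derivative in $n$. The bound is data-dependent and needs no knowledge of the covariance. For a minimum-norm interpolator, overfitting is benign, tempered or catastrophic according as the exponent is $1$, finite and larger than $1$, or infinite.

### 1.1 Related works

**Euclidean norm.** Mallinar et al. (2022) obtained the test error $\alpha\sigma^2$ of ridgeless regression under power-law spectra. Cheng and Montanari (2022) give rigorous dimension-free risk formulas, and Simon et al. (2023) give closed forms for both errors under power laws. Wang et al. (2025) relate the risk of ridge regression to the size of its norm. These works rely on the explicit form of the ridge estimator.

**General norms.** Koehler et al. (2021) and Zhou et al. (2021) bound the risk through Gaussian widths. For convex classes, Zhou et al. characterize it through local Gaussian widths. Donhauser et al. (2022), Kur and Pathak (2026), Barzilai and Shamir (2026) and Adamczak et al. (2026) study rates and conditions for benign overfitting. The last paper notes that its sufficient conditions fail for certain power-law profiles.

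### 1.2 Notations

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ with $\Sigma\succ0$, and let $Y=X^\top\beta^\star+\varepsilon$. The noise is independent of $X$ and has a fixed law with mean $0$ and variance $\sigma^2$. The samples $(x_i,y_i)$ are i.i.d. With $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$, write
$$\mathcal E^k_{\rm train}(\beta)=\frac1k\sum_{i\le k}(x_i^\top\beta-y_i)^2,\qquad \mathcal E_{\rm test}(\beta)=\sigma^2+\|\beta-\beta^\star\|_\Sigma^2 .$$

A *penalty* is a function $\Phi:\mathbb R^p\to[0,\infty]$ with $\Phi(t\beta)=|t|\Phi(\beta)$ and compact unit ball $K=\{\Phi\le1\}$. It need not be convex. We allow $p=\infty$ if $K$ is compact for $\|\cdot\|_\Sigma$ and $\beta\mapsto X^\top\beta$ is almost surely continuous on $K$.

The *model* $(p,\Sigma,\beta^\star,\Phi)$ may depend on $n$, while $\sigma$ and $\tau$ are fixed. "W.h.p." means with probability tending to one. A probability is *non-vanishing* if it is bounded away from zero.

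### 1.3 Our contributions

**Definition 1.1.** For $\tau\in[0,\sigma^2)$, let
$$B_k=\min\{\Phi(\beta):\mathcal E^k_{\rm train}(\beta)\le\tau\}.$$
Let $E_n$ be the test error of any measurably chosen minimizer for $k=n$. Given $\eta\in(0,1)$ and integers $m$ with $m/n\to1-\eta$, the *observed growth exponent* is
$$\hat a_\eta=\frac{\log(B_n^2/B_m^2)}{\log(n/m)} .$$
Both fits use the $n$-th model. In particular, they use the same $p$.

**Assumption 1.2 (Noise dominates the norm).** W.h.p. $B_n<\infty$. Moreover, either $\beta^\star=0$, or $\Phi^\kappa$ is subadditive for a fixed $\kappa\in(0,1]$ and $\Phi(\beta^\star)=o_P(B_n)$.

All asymptotic results below are under this assumption. Its last condition is automatic when $\Phi(\beta^\star)$ and $\mathbb E\max_KX^\top\beta$ stay bounded, since Lemma 2.1(i) then gives $B_n\to\infty$.

**Definition 1.3 (Trade-off curve).** For $E\in[\sigma^2,\sigma^4/\tau)$, let
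$$\mathcal A_\tau(E)=\frac{E-\sqrt{\tau E}}{\sigma^2-\sqrt{\tau E}} .$$
This is an increasing bijection onto $[1,\infty)$, with inverse
$$\mathcal T_\tau(a)=\tfrac14\Big(\sqrt{(a-1)^2\tau+4a\sigma^2}-(a-1)\sqrt\tau\Big)^2 .$$
Set $\mathcal T_\tau(a)=\sigma^2$ for $a<1$ and $\mathcal T_\tau(\infty)=\sigma^4/\tau$. Note that $\mathcal T_0(a)=a\sigma^2$ for $a\ge1$.

Our main result requires no convexity.

**Theorem 1.4 (Growth bounds the trade-off).** Let $0<\tau<\sigma^2$ and $\delta>0$. There is $\eta_0>0$, depending only on $(\delta,\tau,\sigma)$, such that for every penalty and every fixed $\eta<\eta_0$,
$$E_n\le\mathcal T_\tau(\hat a_\eta)+\delta\qquad\text{w.h.p.}$$
Moreover,
$$\tau E_n\le\sigma^4+o_P(1),\qquad E_n\le\sigma^2\big(B_n^2/B_{\lceil n/2\rceil}^2-1\big)+o_P(1).$$

Thus these near-interpolators never overfit catastrophically, however fast their penalty grows. Every norm attains the first bound.

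**Theorem 1.5 (Exact trade-off for norms).** Let $0\le\tau<\sigma^2$ and $\delta>0$. There is $\eta_0>0$, depending only on $(\delta,\tau,\sigma)$, such that for every norm and every fixed $\eta<\eta_0$,
$$\big|1/E_n-1/\mathcal T_\tau(\hat a_\eta)\big|\le\delta\qquad\text{w.h.p.}$$

Reciprocals are used to cover $E_n\to\infty$, which can occur when $\tau=0$. For exact interpolation of noise, no limit is needed.

**Theorem 1.6 (Finite-sample identity).** Let $\tau=0$, $\beta^\star=0$ and $n\ge3$, with Gaussian noise. For every penalty and covariance,
$$\mathbb E\big[E_n/B_n^2\big]\le(n-1)\,\sigma^2\big(\mathbb E B_n^{-2}-\mathbb E B_{n+1}^{-2}\big),$$
with equality when $\Phi$ is a norm. Ratios with infinite denominator are read as zero.

Finally we return to power-law spectra.

**Theorem 1.7 (Power-law spectra).** Let $p=\infty$ and $\Sigma=\mathrm{diag}(i^{-\alpha})$ with $\alpha>1$. Let $\Phi=\|\cdot\|_q$ with $0<q<\infty$, and fix $\beta^\star\in\ell_q$. Suppose that $a:=\alpha-1+2/q>1$.

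1. If $q\ge1$ and $0\le\tau<\sigma^2$, then $E_n\to\mathcal T_\tau(a)$ in probability.
2. If $q<1$ and $0<\tau<\sigma^2$, then any fixed quantile $e_n$ of $E_n$ satisfies, for large fixed $n_0$,
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n_0\le n\le N}\frac{e_n}n\le\mathcal T_\tau(a).\tag{1}$$

For instance, basis pursuit has limiting test error $(\alpha+1)\sigma^2$. Minimizing the squared weights of a depth-$L$ diagonal linear network corresponds to $q=2/L$ (Gunasekar et al., 2018), and so to $a=\alpha+L-1$.

### 1.4 Organization

Section 2 develops the geometric tools and proves Theorem 1.6. Section 3 derives Theorems 1.4 and 1.5 from two propositions, and Section 4 proves Theorem 1.7. Section 5 gives examples. Sections 6 and 7 discuss context and limitations. The appendices contain all remaining proofs.

## 2 PRIMER ON GAUSSIAN AND PLANAR GEOMETRY

From now on we rescale so that $\sigma=1$, and put $c=\sqrt\tau$. Define
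$$Z_k\theta=n^{-1/2}(x_i^\top\theta)_{i\le k},\qquad \omega(T)=n^{-1/2}\,\mathbb E\max_{\theta\in T}X^\top\theta .$$
The *radius* of $T$ is $\max_T\|\theta\|_\Sigma$, and $T$ is *star-shaped* if $[0,1]T=T$. We write $\mathbf e_j$ for the standard basis vectors.

The law of $Z_k$ is invariant under rotations of $\mathbb R^k$. We may therefore take the noise vector $\boldsymbol\varepsilon$ to point along $\mathbf e_1$. By Gaussian concentration, if $T$ has radius at most $M$, then
$$\mathrm{Var}\,\mathrm{dist}(t\mathbf e_1,Z_kT)\le M^2/n,\qquad \mathrm{Var}\max_TX^\top\theta\le M^2.\tag{2}$$

The next lemma is a standard consequence of Gordon's theorem.

**Lemma 2.1.** Let $T=T_n$ be compact with radius at most a constant $M$, and let $m/n\to\lambda\in(0,1]$.

(i) Uniformly over $\theta\in T$,
$$\sqrt{m/n}\,\Big(\sqrt{1+\|\theta\|_\Sigma^2}-\sqrt{\mathcal E^m_{\rm train}(\beta^\star+\theta)}\Big)\le\omega(T)+o_P(1).$$

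(ii) If $T$ is convex and $\liminf\omega(T)>\sqrt\lambda(\sqrt{1+M^2}-c)$, then w.h.p. some $\theta\in T$ has $\mathcal E^m_{\rm train}(\beta^\star+\theta)\le\tau$.

Part (ii) produces near-interpolators, and it fails without convexity. Our substitute starts in the plane.

**Lemma 2.2.** Let $C\subset\mathbb R^2$ be compact with $0\in C$. For the unit vector $\mathbf n_\phi$ at angle $\phi$, put
$$h(\phi)=\max_{v\in C}\langle v,\mathbf n_\phi\rangle,\qquad r(\phi)=\max\{t\ge0:t\mathbf n_\phi\in C\}.$$
With integrals over the circle,
$$\int(h^2-r^2)\ge\int h'^2,$$
and equality holds if $C$ is convex. If $r$ is positive and Lipschitz, then also
$$\int(h^2-r^2)\le\int r'^2 .$$

**Definition 2.3 (Reach).** For compact $T$ and $R\ge0$, let
$$\rho_k(T,R)=\max\big(\{0\}\cup\{t\ge0:\mathrm{dist}(t\mathbf e_1,Z_kT)\le R\}\big).$$
Let $\theta_k\in T$ attain it, chosen measurably from $x_1,\dots,x_k$. If $\rho_k=0$, set $\theta_k=0$.

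The reach is the length of the longest noise vector that $T$ fits with residual at most $R$. It is nonincreasing in $k$. The following proposition bounds the effect of one sample from both sides.

**Proposition 2.4.**

(a) For every compact $T$,
$$\mathbb E\rho_k^2-\mathbb E\rho_{k+1}^2\ge\tfrac1n\,\mathbb E\|\theta_k\|_\Sigma^2 ,$$
with equality if $T$ is convex and contains $0$.

(b) Let $T$ be star-shaped, $R>0$ and $k\ge2$. Let $u_k$ be the first coordinate of $\rho_k\mathbf e_1-Z_k\theta_k$. Then $R^2/\rho_k\le u_k\le R$, and
$$\mathbb E\rho_{k-1}^2-\mathbb E\rho_k^2\le\tfrac1{k-1}\,\mathbb E\big[\rho_k^2(R^2/u_k^2-1)\big].$$

*Proof of Theorem 1.6.* Take $T=K$ and $R=0$, and condition on the noise. Then $\|\boldsymbol\varepsilon\|^2/B_k^2$ has the law of $n\rho_k^2$, and the interpolator divided by $B_k$ attains the reach. Since $\mathbb E\|\boldsymbol\varepsilon\|^{-2}=1/(k-2)$, we get $n\,\mathbb E\rho_k^2=(k-2)\,\mathbb EB_k^{-2}$. Part (a) therefore reads
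$$\mathbb E\big[(E_n-1)/B_n^2\big]\le(n-2)\,\mathbb EB_n^{-2}-(n-1)\,\mathbb EB_{n+1}^{-2},$$
with equality for norms. Add $\mathbb EB_n^{-2}$ to both sides. ∎

## 3 INTERPOLATION-GENERALIZATION TRADE-OFF

The variable $B_n$ need not concentrate. We call a deterministic sequence $B\in(0,\infty)$ *typical* if both $\Pr(B_n\le B)$ and $\Pr(B_n\ge B)$ are non-vanishing. Note that $B_n>0$ w.h.p., because the zero predictor has training error at least $1-o_P(1)$. Both propositions below also hold along subsequences.

For $1\le E\le1/\tau$, let $\xi\in[0,\sqrt\eta]$ be the nonnegative root of
$$2\big(\sqrt{\tau/E}-\tau\big)\xi+(1-\tau)\xi^2=\tau\eta(E-1),\tag{3}$$
and define
$$G_\eta(E)=\frac{(1+\xi)^2+\eta(E-1)}{1-\eta},\qquad g_\eta(E)=\frac{\log G_\eta(E)}{-\log(1-\eta)} .$$
The function $g_\eta$ is continuous and increasing, with $g_\eta(1)=1$. For $\tau E<1$,
$$2\xi=\eta(E-1)\frac{\sqrt{\tau E}}{1-\sqrt{\tau E}}+O(\eta^2),$$
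so $g_\eta(E)\to\mathcal A_\tau(E)$ as $\eta\to0$. For $\tau>0$, monotonicity upgrades this to
$$\mathcal T_\tau(g_\eta(E))\to E\quad\text{uniformly on }[1,1/\tau].\tag{4}$$

**Proposition 3.1 (Any penalty).** Let $\tau>0$ and $E\ge1$. Suppose that $B$ is typical and $\Pr(B_n\le B,\ E_n\ge E)$ is non-vanishing. Then $\tau E\le1$, and
$$B_m^2/B^2\le1/G_\eta(E)+o_P(1).$$

The proof is in Appendix B. A large test error makes the reach increase quickly as samples are removed, by Proposition 2.4(a). Part (b) then forces the residual to make a large angle with the noise. Together, these two effects give a cheaper fit on $m$ samples.

For the reverse direction, put
$$H_\eta(E)=\Bigg(\frac{1-\sqrt{\tau E}}{\sqrt{1-\eta E}-\sqrt{(1-\eta)\tau E}}\Bigg)^2$$
if $E(\eta+(1-\eta)\tau)<1$, and $H_\eta(E)=\infty$ otherwise. Uniformly on compact subsets of $[1,1/\tau)$,
$$\log H_\eta(E)=\eta\,\mathcal A_\tau(E)+O(\eta^2).\tag{5}$$

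**Proposition 3.2 (Norms).** Let $\Phi$ be a norm, $\tau\ge0$ and $B$ typical. Along a subsequence there is $E_0\in[1,\infty]$ such that:

1. on the event $\{B_n\le B\}$, $E_n\to E_0$ in probability;
2. $B_m^2/B^2\ge1/H_\eta(E_0)-o_P(1)$;
3. if $\tau=0$, then $B_m^2/B^2\le1/G_\eta(E_0)+o_P(1)$, where $G_\eta(\infty)=\infty$.

*Proof of Theorem 1.4.* Fix $E\in[1,1/\tau]$ and $\delta'>0$, and consider
$$\mathcal F=\{E_n\ge E,\ B_n^2/B_m^2\le G_\eta(E)-\delta'\}.$$
Suppose that $\Pr(\mathcal F)$ is non-vanishing along a subsequence. Let $B$ be a median of $B_n$ conditional on $\mathcal F$. Proposition 3.1 applies to $B$. Its conclusion fails on $\mathcal F\cap\{B_n\ge B\}$, which has non-vanishing probability. Hence $\Pr(\mathcal F)\to0$.

The same argument with $\mathcal F=\{E_n\ge E\}$ and $E>1/\tau$ gives $\tau E_n\le1+o_P(1)$. Letting $E$ run over a finite grid, we conclude that
$$B_n^2/B_m^2\ge G_\eta\big(\min(E_n,1/\tau)\big)-o_P(1).$$
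The first claim now follows from (4), and the last from $G_{1/2}(E)\ge E+1$. ∎

*Proof of Theorem 1.5.* Parts 1 and 3 of Proposition 3.2 extend Proposition 3.1 to norms with $\tau=0$. Let $1\le E<E'<1/\tau$. For all small $\eta$, the preceding argument gives
$$\Pr\big(E_n\ge E',\ \hat a_\eta\le\mathcal A_\tau(E)\big)\to0 .$$

Next suppose that $\mathcal F=\{E_n\le E,\ \hat a_\eta\ge\mathcal A_\tau(E')\}$ has non-vanishing probability along a subsequence. Again let $B$ be a conditional median. Part 1 gives $E_0\le E$. On $\mathcal F\cap\{B_n\le B\}$, part 2 and (5) give
$$\hat a_\eta\le\mathcal A_\tau(E)+O(\eta)+o_P(1).$$
This is a contradiction for small $\eta$, so $\Pr(\mathcal F)\to0$.

Apply both conclusions to consecutive points of a finite grid with mesh at most $\delta/3$ in the variable $1/E$. ∎

## 4 POLYNOMIAL NORM GROWTH

When the model does not depend on $n$, local exponents can be chained across sample sizes.

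**Proposition 4.1.** Fix the model and $a\in[1,\infty)$.

1. For a norm, $E_n\to\mathcal T_\tau(a)$ in probability if and only if $B_{\lceil\lambda n\rceil}^2/B_n^2\to\lambda^a$ in probability for every $\lambda\in(0,1)$.
2. For any penalty and $\tau>0$, the bound $B_n^2=O_P(n^a)$ implies (1).

*Proof.* The "if" direction of part 1 is Theorem 1.5. For the converse, write $\lambda=(1-\eta)^J$ and apply that theorem to each of the $J$ steps. Then let $J\to\infty$.

For part 2, let $e_n$ be a $\pi$-quantile of $E_n$, with $0<\pi<1$. Let $b_n$ be a $\frac{1+\pi}2$-quantile of $B_n$. Then $b_n$ is typical, and $\Pr(B_n\le b_n,\ E_n\ge e_n)\ge\frac{1-\pi}2$. Put
$$\lambda=1-\eta,\qquad L(t)=\log b_{\lceil t\rceil}^2,\qquad e(t)=\min(e_{\lceil t\rceil},1/\tau).$$
Apply Proposition 3.1 along subsequences on which $e_n$ converges. This gives $\limsup e_n\le1/\tau$ and
$$L(t)-L(\lambda t)\ge\big(g_\eta(e(t))-o(1)\big)\log(1/\lambda).$$
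Integrate against $dt/t$ up to $N$. The left side telescopes to at most $a\log(1/\lambda)\log N+O(1)$. So the logarithmic average of $g_\eta(e(t))$ is asymptotically at most $a$.

The expansion $\mathcal A_\tau(E)=1+\sum_{j\ge0}(E-1)(\tau E)^{j/2}$ shows that $\mathcal A_\tau$ is convex. Hence $\mathcal T_\tau$ is concave on $[1,\infty)$. Jensen's inequality and (4) give (1) as $\eta\to0$. ∎

### 4.1 Power-law spectra

**Lemma 4.2.** In the setting of Theorem 1.7 with $q\ge1$, let
$$w(r)=\mathbb E\max\{X^\top\theta:\|\theta\|_q\le1,\ \|\theta\|_\Sigma\le r\}.$$
Then $w(r)\sim Cr^{1-1/a}$ as $r\to0$, for some $C>0$.

*Proof of Theorem 1.7.* Almost surely $X_i\to0$. For $q>1$, the condition $a>1$ also gives $X\in\ell_{q/(q-1)}$ almost surely. The requirements for $p=\infty$ and Assumption 1.2 follow, and $B_n\to\infty$.

*Part 1.* Let $B$ be any fixed quantile of $B_n$. Appendix C identifies $E_0$ from a subsequential limit $W$ of $r\mapsto Bw(r/B)/\sqrt n$. By Lemma 4.2, $W$ is a multiple of $r^{1-1/a}$. Since $W$ is sublinear, that appendix shows that it touches $f(r)=\sqrt{1+r^2}-c$ from below at $r_0=\sqrt{E_0-1}$.

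Here $r_0>0$, because $W(0)=0<f(0)$. Equating logarithmic derivatives at $r_0$ gives
$$1-\frac1a=\frac{E_0-1}{E_0-\sqrt{\tau E_0}},$$
that is, $E_0=\mathcal T_\tau(a)$. This value does not depend on the subsequence or the quantile, so $E_n\to\mathcal T_\tau(a)$.

*Part 2.* Interpolate the noise by the vector $\theta$ of least $\Sigma$-norm supported on the first $2n$ coordinates. A standard Gaussian $n\times2n$ matrix has least singular value of order $\sqrt n$, so $\|\theta\|_\Sigma=O_P(1)$. Hölder's inequality gives $\|\theta\|_q\le(2n)^{a/2}\|\theta\|_\Sigma$. As $\beta^\star+\theta$ interpolates the data, $B_n^2=O_P(n^a)$. Apply Proposition 4.1. ∎

## 5 EXAMPLES

**Example 5.1 (Ridge regression).** Let $n/p\to\gamma_*$, and put
$$\mathcal I=\int_0^{1/\gamma_*}\frac{dt}{1+kt^\alpha},\qquad \mathcal J=\int_0^{1/\gamma_*}\frac{dt}{(1+kt^\alpha)^2}.$$
Wang, Sonthalia and Hu parametrize their curve by $k$, as $E=1/(1-\mathcal J)$ and $\tau=(1-\mathcal I)^2E$. This gives $\mathcal A_\tau(E)=\mathcal I/(\mathcal I-\mathcal J)$. By Theorem 1.5, this ratio is the growth exponent at fixed $p$. When $\gamma_*=0$, integration by parts gives $\mathcal J=(1-1/\alpha)\mathcal I$, and the exponent is $\alpha$.

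**Example 5.2 (Equality can fail without convexity).** Let $\Sigma=I_p$, $\beta^\star=0$ and $\tau>0$. Set $\Phi(\beta)=\|\beta\|_2$ if $\beta$ has at most one nonzero entry, and $\Phi(\beta)=\infty$ otherwise.

For $0<s<\sqrt{1-\tau}$, let $u\in(0,1-s^2)$ solve $u(u+s^2)=\tau$. For standard normal $z_i$, the Cramér rate of the event $\frac1m\sum_i(sz_i-1)^2\le\tau$ is
$$I(s)=\tfrac12\Big[\log\tfrac1u-(1-u)+\tfrac{(1-u)^2}{s^2}\Big].$$
It is decreasing, since $-sI'(s)=(1-u)(1-u-s^2)/s^2$.

Rotate the noise onto the constant vector and apply Cramér's theorem to $(z_i,z_i^2)$. Given the noise, the features are independent. Each one fits $m$ samples with a coefficient of size at most $s$ with probability $e^{-mI(s)+o_P(m)}$.

Now fix $s$ and take $p=\lceil e^{nI(s)}\rceil$. If $m/n\to\lambda$, then $B_m\to I^{-1}(I(s)/\lambda)$. Hence $E_n\to E=1+s^2$, and as $\eta\to0$ the limiting exponent tends to
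$$-\frac{2I(s)}{sI'(s)}=1+\frac{\log(1/u)}{1-u}\cdot\frac{s^2}{1-u-s^2}.$$
This strictly exceeds $\mathcal A_\tau(E)$, because $\sqrt{\tau E}\le u+s^2$. As $\tau\to0$ the exponent diverges, while the test error stays at $1+s^2$.

## 6 ADDITIONAL RELATED WORKS AND NOVELTY OF OUR WORK

*What is borrowed.* The description of the convex risk by a concave local width touching a hyperbola follows Zhou et al. (2021), building on Gordon (1988) and Thrampoulidis et al. (2015). In the convex case, our contribution is that the growth exponent determines the point of contact. Adding one sample at a time is the idea behind leave-one-out analyses such as El Karoui et al. (2013). The area formula used in Lemma 2.2 is classical (Santaló, 1976, Chapter 1).

*Technical novelty.* For non-convex sets, Gordon's comparison is one-sided. It can exclude near-interpolators but cannot produce them, whereas Theorem 1.4 requires producing one on the smaller sample. Proposition 2.4 does this for arbitrary compact sets, without computing the optimal value. We are not aware of earlier versions of that proposition, or of Theorems 1.4 and 1.6.

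*Other risk estimates.* Bellec (2023) estimates the test error of convex penalized estimators from their degrees of freedom. Our statistic uses two optimal values and remains an upper bound without convexity. Ghosh and Belkin (2022) give lower bounds in terms of $n/p$. Zhang and Louis (2025) study how norms of minimum $\ell_q$-norm interpolators scale with $n$ for isotropic data.

## 7 DISCUSSION AND LIMITATIONS

*Non-convex $\ell_q$ penalties.* For $q<1$, the bound $\mathcal T_\tau(a)$ is proved on logarithmic average only, and we do not claim that it is sharp. By Theorem 1.4, it would hold for all large $n$ if $B_n^2/n^a$ converged to a positive constant.

*Nonlinear networks.* Wang, Sonthalia and Hu observed the association between norm growth and test error in neural networks too. The exponent $\hat a_\eta$ makes sense there, but the rotational invariance used in our proofs is lost.

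**Limitations.** The covariates are Gaussian, and the results concern global minimizers. Some condition on the signal is necessary. For example, in isotropic ridgeless regression with $p=2n$ and a very large signal, the exponent is close to $1$ while the test error is large.

## References

- Adamczak, R., Lecué, G., Shang, Z., and Strzelecka, M. (2026). Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.
- Barzilai, D. and Shamir, O. (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. *Information and Inference*.
- Cheng, C. and Montanari, A. (2022). Dimension free ridge regression. arXiv:2210.08571.
- Donhauser, K., Ruggeri, N., Stojanovic, S., and Yang, F. (2022). Fast rates for noisy interpolation require rethinking the effects of inductive bias. *ICML*.
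- El Karoui, N., Bean, D., Bickel, P., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS*.
- Ghosh, N. and Belkin, M. (2022). A universal trade-off between the model size, test loss, and training loss of linear predictors. arXiv:2207.11621.
- Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- Gunasekar, S., Lee, J., Soudry, D., and Srebro, N. (2018). Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*.
- Koehler, F., Zhou, L., Sutherland, D. J., and Srebro, N. (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*.
- Kur, G. and Pathak, R. (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.
- Mallinar, N., Simon, J. B., Abedsoltan, A., Pandit, P., Belkin, M., and Nakkiran, P. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.
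- Santaló, L. A. (1976). *Integral Geometry and Geometric Probability*. Addison-Wesley.
- Simon, J. B., Karkada, D., Ghosh, N., and Belkin, M. (2023). More is better in modern machine learning. arXiv:2311.14646.
- Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- Wang, Y., Chen, Y., Rosasco, L., and Liu, F. (2025). The $\varphi$ curve: the shape of generalization through the lens of norm-based capacity control. arXiv:2502.01585.
- Wang, Y., Sonthalia, R., and Hu, W. (2024). Near-interpolators: rapid norm growth and the trade-off between interpolation and generalization. *AISTATS*. arXiv:2403.07264.
- Zhang, S. and Louis, A. (2025). Closed-form $\ell_r$ norm scaling with data for overparameterized linear regression and diagonal linear networks under $\ell_p$ bias. arXiv:2509.21181.
- Zhou, L., Koehler, F., Sutherland, D. J., and Srebro, N. (2021). Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.

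# Appendix

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

We use Gordon's theorem in the form given by Thrampoulidis et al. (2015). Let $\mathbf G,\mathbf g,\mathbf h$ have independent standard normal entries, let $U,V$ be compact, and let $\psi$ be continuous. Then
$$\Pr\Big(\min_{U}\max_{V}\big[u^\top\mathbf Gv+\psi\big]<t\Big)\le2\Pr\Big(\min_{U}\max_{V}\big[\|v\|\mathbf h^\top u+\|u\|\mathbf g^\top v+\psi\big]\le t\Big).$$
The case $p=\infty$ follows by approximating $T$ with finite subsets.

Condition on the noise. Uniformly over $0\le r\le M$,
$$\|r\mathbf h-\boldsymbol\varepsilon\|=\sqrt{m(1+r^2)}+o_P(\sqrt n).$$

For (i), apply the theorem to
$$\min_{\theta\in T}\max_{\|v\|=1}\Big[\langle v,\sqrt nZ_m\theta-\boldsymbol\varepsilon\rangle-\sqrt{m(1+\|\theta\|_\Sigma^2)}\Big].$$
By (2), the comparison value is at least $-\sqrt n\,\omega(T)-o_P(\sqrt n)$.

For (ii), apply it to $\min_{\|v\|=1}\max_{\theta\in T}\langle v,\sqrt nZ_m\theta-\boldsymbol\varepsilon\rangle$. The comparison value is at least
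$$\sqrt n\,\omega(T)-\sqrt{m(1+M^2)}-o_P(\sqrt n),$$
which exceeds $-c\sqrt m$ w.h.p. By separation, $\boldsymbol\varepsilon$ is then within $c\sqrt m$ of the convex set $\sqrt nZ_mT$. ∎

### A.2 Proof of Lemma 2.2

The convex hull of $C$ has area $\frac12\int(h^2-h'^2)$. It contains $[0,1]C$, which has area $\frac12\int r^2$. The two sets coincide when $C$ is convex. This proves the first claim.

For the second, note that $h(\phi)=\max_{|y|\le\pi/2}r(\phi+y)\cos y$. For $0<y<\pi/2$,
$$\frac d{dy}\big[r(\phi\pm y)^2\cos^2y\big]=2r\cos^2y\,(\pm r'-r\tan y)\le2r(\pm r'-ry)_+,$$
where $r$ and $r'$ are evaluated at $\phi\pm y$. Hence
$$h(\phi)^2-r(\phi)^2\le\sum_\pm\int_0^\infty\big[2r(\pm r'-ry)_+\big](\phi\pm y)\,dy .$$
Integrate over $\phi$, shift the angle, and use $\int_0^\infty2r(|r'|-ry)_+\,dy=r'^2$. ∎

### A.3 Proof of Proposition 2.4

(a) Consider the random planar set
$$C=\{0\}\cup\{(v_1,v_2):\mathrm{dist}(v_1\mathbf e_1+v_2\mathbf e_{k+1},Z_{k+1}T)\le R\}.$$
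Its law is rotation invariant, and $r(0)=\rho_{k+1}$. Maximizing $v_1$ with $v_2$ free removes the last sample, so $h(0)=\rho_k$.

The function $h$ is Lipschitz. By rotation invariance and Fubini's theorem, it is almost surely differentiable at $0$. The point $(\rho_k,\,x_{k+1}^\top\theta_k/\sqrt n)$ lies in $C$ and attains $h(0)$. Therefore
$$h'(0)=x_{k+1}^\top\theta_k/\sqrt n .$$
Since $x_{k+1}$ is independent of $\theta_k$, we have $\mathbb Eh'(0)^2=\mathbb E\|\theta_k\|_\Sigma^2/n$. Take expectations in the first part of Lemma 2.2. If $T$ is convex and contains $0$, then $C$ is convex and equality holds.

(b) Let $v=\rho_k\mathbf e_1-Z_k\theta_k$. By maximality of $\rho_k$, we have $\|v\|=R$, and $Z_k\theta_k$ is a point of $Z_kT$ nearest to $\rho_k\mathbf e_1$. Shrinking $\theta_k$ cannot reduce the distance, so $\langle v,Z_k\theta_k\rangle\ge0$. This says that $\rho_ku_k\ge R^2$. Clearly $u_k\le R$.

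The $R$-neighborhood of $Z_kT$ is a bounded union of convex sets, each containing the centered ball of radius $R$. Its gauge is thus an infimum of $1/R$-Lipschitz functions, so its radial function is positive and Lipschitz.

This neighborhood contains the ball of radius $R$ about $Z_k\theta_k$. That ball passes through $\rho_k\mathbf e_1$ with normal $v$. In the plane of $\mathbf e_1$ and $\mathbf e_j$, it follows that $r'(0)=-\rho_kv_j/u_k$ almost surely.

The law of $r'(0)$ is the same for $j=2,\dots,k$. Averaging over $j$ gives
$$\mathbb Er'(0)^2=\tfrac1{k-1}\mathbb E\big[\rho_k^2(R^2-u_k^2)/u_k^2\big].$$
Take expectations in the second part of Lemma 2.2, using the set $C$ of part (a) with $k-1$ in place of $k$. ∎

## B Proof of Proposition 3.1

Put $s=\sqrt{E-1}$, $\lambda=1-\eta$ and $M=10/\tau$. Define the compact star-shaped set
$$S=[0,1]\{\theta:\Phi(\beta^\star+\theta)\le B\}\ \cap\ \{\|\theta\|_\Sigma\le M\}.$$
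The conclusion concerns convergence in probability, so we may pass to subsequences freely.

### B.1 Three tools

**From reach to penalty.** Let $\mu>0$ and $k/n\to\lambda'\in(0,1]$. If $R_n\to R<ct$, then
$$\rho_k(\mu S,R_n)\ge t-o_P(1)\quad\Longrightarrow\quad B_k\le\big(\mu\sqrt{\lambda'}/t+o_P(1)\big)B.\tag{6}$$

To see this, multiply the vector attaining the reach by $\|\boldsymbol\varepsilon\|/(\sqrt n\rho_k)$, which is at most $\sqrt{\lambda'}/t+o_P(1)$. The resulting $\theta$ has
$$\mathcal E^k_{\rm train}(\beta^\star+\theta)\le R^2/t^2+o_P(1),$$
and this is below $\tau$ w.h.p. Also $\theta=\nu\theta_0$ with $\Phi(\beta^\star+\theta_0)\le B$ and $0\le\nu\le\mu\sqrt{\lambda'}/t+o_P(1)$. Write
$$\beta^\star+\theta=\nu(\beta^\star+\theta_0)+(1-\nu)\beta^\star .$$
Assumption 1.2 and typicality give $\Phi(\beta^\star)=o(B)$. Hence $\Phi(\beta^\star+\theta)\le(\nu+o_P(1))B$, proving (6).

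**Concentration of the reach.** Let $S'\subset S$ be compact and star-shaped, and let $R_n\to R>0$. If $t_k$ is a median of $\rho_k=\rho_k(S',R_n)$, then
$$\rho_k/t_k\to1\quad\text{in probability, uniformly in }k.\tag{7}$$

Indeed, put $D(t)=\mathrm{dist}(t\mathbf e_1,Z_kS')$. Then $D(t)/t$ is nondecreasing and $D(\rho_k)=R_n$. It follows that $R_n$ is a median of $D(t_k)$, and that
$$R_n\,|t_k/\rho_k-1|\le|D(t_k)-R_n|.$$
Now use (2).

**Removing samples.** Let $T\subset S$ be compact, with $\|\theta\|_\Sigma\ge s'$ on $T$. Suppose that $\rho_k(T,R_n)\ge t>0$ w.h.p. On this event all the reaches $\rho_j$ with $j\le k$ are positive. Summing Proposition 2.4(a) gives, uniformly in $j\le k\le n$,
$$\mathbb E\rho_j(T,R_n)^2\ge t^2+s'^2\,\frac{k-j}n-o(1).\tag{8}$$

### B.2 The argument

**Step 1: the reach at $n$ is at most one.** For any $R_n\to c$,
$$\rho_n(S,R_n)\le1+o_P(1).$$
Otherwise, by (7), it is at least $t-o_P(1)$ along a subsequence for some $t>1$. Then (6) gives $B_n\le(1/t+o_P(1))B$, contradicting typicality.

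This implies $\omega(S)=O(1)$. Indeed, let $\theta$ maximize $x_1^\top\theta$ over $S$. By independence, the other coordinates of $Z_n\theta$ have total length at most $2M$ w.h.p. Shrinking $\theta$ by the factor $c/(2M)$ shows that
$$\rho_n(S,c)\ge\frac c{2M}\cdot\frac{x_1^\top\theta}{\sqrt n}\qquad\text{w.h.p.},$$
and (2) then bounds $\omega(S)$.

The reach of any subset of $S$ is at most $R+\max_Sx_1^\top\theta/\sqrt n$, which has bounded moments of all orders. Thus (7) improves to
$$\rho_k-(\mathbb E\rho_k^2)^{1/2}\to0\quad\text{in every }L^j,\ j<\infty,\text{ uniformly in }k.\tag{9}$$

**Step 2: the reach changes at a bounded rate.** Let $S'\subset S$ be compact and star-shaped, let $R_n\to c$, and put $Q_k=\mathbb E\rho_k(S',R_n)^2$. Proposition 2.4(b), the bound $u_k\ge R_n^2/\rho_k$ and (9) give
$$Q_{k-1}-Q_k\le\frac{Q_k(Q_k/\tau-1)+o(1)}{k-1}.$$
For large $n$, the right side is at most $5/(\tau n)$ while $Q_k\le2$ and $k\ge0.9n$. By Step 1, $Q_n\le1+o(1)$. Downward induction gives
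$$Q_k\le1+\frac{5(n-k)}{\tau n}+o(1)\qquad\text{for }(1-\tau/10)n\le k\le n.\tag{10}$$

**Step 3: the test error is bounded.** Let $\hat\theta$ be the chosen minimizer minus $\beta^\star$. Suppose that $\Pr(B_n\le B,\ \|\hat\theta\|_\Sigma\ge M)$ is non-vanishing along a subsequence.

On this event, shrinking $\hat\theta$ gives a point of $T_M=\{\theta\in S:\|\theta\|_\Sigma=M\}$. By convexity of the loss, its training error is at most $1+o_P(1)$. By (2), $\rho_n(T_M,2)\ge1$ w.h.p.

Take $j=\lceil(1-\tau/10)n\rceil$. Since $\rho_j(S,c)\ge\frac c2\rho_j(T_M,2)$, inequality (8) yields
$$\mathbb E\rho_j(S,c)^2\ge\frac\tau4\cdot\frac{\tau M^2}{10}-o(1)=\frac52-o(1).$$
This contradicts (10).

Hence $\hat\theta$ lies in $T=\{\theta\in S:\|\theta\|_\Sigma\ge s\}$ with non-vanishing probability. By (2), there is a sequence $R_n\to c$ with
$$\mathrm{dist}(\mathbf e_1,Z_nT)\le R_n\qquad\text{w.h.p.}\tag{11}$$

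**Step 4: a residual at a large angle to the noise.** Take $S'=[0,1]T$ and the sequence $R_n$ from (11). By (8),
$$Q_j\ge1+s^2(n-j)/n-o(1),$$
while $Q_n\le1+o(1)$. Choose $j$ so that $(n-j)/n$ tends to zero more slowly than these error terms. Then some $k\in(j,n]$ satisfies
$$Q_{k-1}-Q_k\ge(s^2-o(1))/n .$$
At this $k=n-o(n)$, equations (9)–(11) give $\rho_k\to1$ with all moments. Proposition 2.4(b) gives
$$\mathbb E\big[\rho_k^2(R_n^2/u_k^2-1)\big]\ge s^2-o(1).$$

Write $\theta_k\in\mu_kT$ with $\mu_k\in[0,1]$. Pass to a subsequence on which $(u_k,\mu_k)$ converges in law to a pair $(U,\Lambda)$. Since $R_n^2/\rho_k\le u_k\le R_n$, the integrand above is uniformly integrable, and
$$\tau\le U\le c,\qquad \mathbb E[\tau/U^2]\ge1+s^2=E .$$
In particular $\tau E\le1$, which is the first claim. Moreover, the support of $(U,\Lambda)$ contains a point $(u,\mu)$ with $u\le\sqrt{\tau/E}$.

We have $\mu>0$, because $\omega(S)=O(1)$ and
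$$1-c-o_P(1)\le\rho_k-u_k=x_1^\top\theta_k/\sqrt n\le\mu_k\big(\omega(S)+o_P(1)\big).$$

**Step 5: conclusion for $E>1$.** Fix $0<\zeta<\xi$, with $\xi$ as in (3), and put $z=\mu^2\zeta$. For small $\delta\in(0,\mu)$, define
$$T_\delta=\{\nu\theta:\theta\in T,\ \nu\in[0,1],\ |\nu-\mu|\le\delta\},\qquad R'^2=\tau+2z(u+2\delta)+z^2 .$$
With non-vanishing probability, $\theta_k\in T_\delta$ and $u_k\le u+\delta$. We also have $\rho_k\to1$ and
$$\|(\rho_k+z)\mathbf e_1-Z_k\theta_k\|^2=R_n^2+2zu_k+z^2 .$$
By (2), it follows that $\rho_k(T_\delta,R')\ge1+z$ w.h.p.

Apply (8) to $T_\delta$, going from $k$ samples down to $m$. Then apply (9) to $[0,1]T_\delta$, which lies in both $S$ and $(\mu+\delta)S$. We obtain
$$\rho_m\big((\mu+\delta)S,R'\big)\ge t-o_P(1),\qquad t^2=(1+z)^2+\eta(\mu-\delta)^2s^2 .$$

At $\delta=0$, the condition $R'<ct$ is equivalent to
$$2(u-\tau)\zeta+(1-\tau)\mu^2\zeta^2<\tau\eta s^2 .$$
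This holds by (3), since $u\le\sqrt{\tau/E}$, $\mu\le1$ and $\zeta<\xi$. So $R'<ct$ for small $\delta$, and (6) gives
$$B_m^2/B^2\le\lambda(\mu+\delta)^2/t^2+o_P(1).$$
As $\delta\to0$,
$$\frac{t^2}{(\mu+\delta)^2}\to\Big(\frac1\mu+\mu\zeta\Big)^2+\eta s^2\ge(1+\zeta)^2+\eta s^2,$$
where the inequality uses $\mu,\zeta\le1$. Letting $\zeta\uparrow\xi$ proves the second claim.

**Step 6: conclusion for $E=1$.** Here $G_\eta(1)=1/\lambda$. By (11), w.h.p. there is $\theta\in S$ with $\|\mathbf e_1-Z_n\theta\|\le R_n$. We may realize $Z_m$ by applying an independent uniform rotation of $\mathbf e_1^\perp$ to $Z_n$ and deleting the last $n-m$ coordinates. This multiplies the squared length of the component orthogonal to $\mathbf e_1$ by $\lambda+o_P(1)$.

Let $v_1$ be the first coordinate of $Z_m\theta$, and let $v_2$ be the length of the rest. Then $(v_1,v_2)$ is within $o_P(1)$ of the ellipse
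$$\{(1-v_1)^2+v_2^2/\lambda\le\tau\}.$$
Apart from the two points $(1\pm c,0)$, this ellipse lies in the open disk of radius $c$ about $(1,0)$. For any $\delta\in(0,1)$, each of its points can therefore be moved into that open disk by a factor in $[1-\delta,1+\delta]$.

By compactness, there is $R<c$ with $\rho_m((1+\delta)S,R)\ge1$ w.h.p. Apply (6) and let $\delta\to0$. ∎

## C Proof of Proposition 3.2

Put $\lambda=1-\eta$ and
$$f(r)=\sqrt{1+r^2}-c,\qquad W_n(r)=\omega\big(BK\cap\{\|\theta\|_\Sigma\le r\}\big).$$
The function $W_n$ is nonnegative, nondecreasing and concave. Replacing $B$ by $\mu B$ turns it into $\mu W_n(r/\mu)$. As before, $\Phi(\beta^\star)=o(B)$.

**The limiting width.** Suppose that $\limsup\mu W_n(r/\mu)>f(r)$ for some $\mu<1$ and $r>0$. Then Lemma 2.1(ii) gives $B_n\le(\mu+o(1))B$ w.h.p. along a subsequence, contradicting typicality. So along a subsequence, $W_n$ converges on $(0,\infty)$ to a concave nondecreasing function $W\le f$. Set $W(0)=W(0+)$ and $\ell=\lim_{r\to\infty}W(r)/r\le1$.

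**Localization.** Let $k/n\to\lambda'\in\{\lambda,1\}$ and $\mu>0$. Consider all $\beta$ with $\Phi(\beta)\le\mu B$ and $\mathcal E^k_{\rm train}(\beta)\le\tau$, and write $r=\|\beta-\beta^\star\|_\Sigma$. For each $\mu'>\mu$, eventually $\beta-\beta^\star\in\mu'BK$. Apply Lemma 2.1(i) on a finite grid of radii, then refine the grid and let $\mu'\downarrow\mu$. Uniformly over such $\beta$ with $r\le M$, for any constant $M$,
$$\sqrt{\lambda'}f(r)\le\mu W(r/\mu)+o_P(1).\tag{12}$$

If $\ell<\sqrt{\lambda'}$ and $M$ is large, then w.h.p. no such $\beta$ has $r>M$. Otherwise, shrinking $\beta-\beta^\star$ to length $M$ gives training error at most $1+o_P(1)$. Lemma 2.1(i) would then force $\sqrt{\lambda'}(M-1)\le\mu'W(M/\mu')$, which is false for large $M$.

**Part 1.** Suppose first that $W(r_0)=f(r_0)$ for some $r_0\ge0$, and put $E_0=1+r_0^2$. By concavity, $W$ lies below the tangent to $f$ at $r_0$:
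$$W(r)\le\frac{1+rr_0}{\sqrt{E_0}}-c .\tag{13}$$
So $r_0$ is the only contact point, and $\ell\le r_0/\sqrt{E_0}<1$. Localization with $\lambda'=\mu=1$ proves part 1.

If there is no contact point, (12) forces $E_n\to\infty$ on $\{B_n\le B\}$, and we put $E_0=\infty$. This event has non-vanishing probability, so localization forces $\ell=1$. By concavity, $W(r)\ge r$ for all $r$. In particular, a sublinear $W$ always has a contact point.

**Part 2.** We may assume $H_\eta(E_0)<\infty$. Then $\eta E_0<1$, so $\ell<\sqrt\lambda$. Suppose that $B_m\le\mu B$ with non-vanishing probability along a subsequence. By (12) and (13),
$$\mu\Big(\frac1{\sqrt{E_0}}-c\Big)\ge\min_{r\ge0}\Big[\sqrt\lambda f(r)-\frac{rr_0}{\sqrt{E_0}}\Big]=\sqrt{\frac{1-\eta E_0}{E_0}}-c\sqrt\lambda .$$
This says that $\mu^2\ge1/H_\eta(E_0)$.

**Part 3.** Let $\tau=0$ and $\mu^2>1/G_\eta(E_0)$. We claim that $\mu W(r/\mu)>\sqrt\lambda f(r)$ for some $r>0$.

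If $E_0<\infty$, this inequality at $r=\mu r_0$ is equivalent to $\mu^2(1+\eta r_0^2)>\lambda$, which is our hypothesis. By continuity it also holds at nearby positive $r$. If $E_0=\infty$, it holds for large $r$, since $W(r)\ge r$.

Lemma 2.1(ii) now gives $B_m\le(\mu+o(1))B$ w.h.p. ∎

## D Proof of Lemma 4.2

Write $X_i=i^{-\alpha/2}z_i$ with $z_i$ standard normal. For $t>0$, let
$$\psi(z,t)=\arg\max_v\Big[zv-\tfrac12v^2-\tfrac1qt^{\alpha q/2}|v|^q\Big].$$
Optimality gives $z\psi=\psi^2+t^{\alpha q/2}|\psi|^q\le z^2$.

If $q>1$, then also $z\psi\le|z|^{q'}t^{-\alpha q'/2}$ with $q'=q/(q-1)$. Here $\alpha q'/2>1$, because $a>1$. If $q=1$, then $\psi=0$ unless $|z|>t^{\alpha/2}$, so $z\psi\le z^4t^{-\alpha}$.

For real $N\to\infty$, put $\theta_i=i^{\alpha/2}\psi(z_i,i/N)$. By these bounds, Riemann sums and Chebyshev's inequality, the three quantities
$$N^{-1}X^\top\theta,\qquad N^{-1}\|\theta\|_\Sigma^2,\qquad N^{-1-\alpha q/2}\|\theta\|_q^q$$
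converge in probability to positive constants.

The vector $\theta$ maximizes $X^\top\theta'$ among all $\theta'$ with $\|\theta'\|_\Sigma\le\|\theta\|_\Sigma$ and $\|\theta'\|_q\le\|\theta\|_q$. Let $\hat w(r)$ be the random maximum whose mean is $w(r)$. Then, for constants $C_1,C_2>0$,
$$\hat r:=\frac{\|\theta\|_\Sigma}{\|\theta\|_q}=(C_1+o_P(1))N^{-a/2},\qquad \frac{\hat w(\hat r)}{\hat r}=\frac{X^\top\theta}{\|\theta\|_\Sigma}=(C_2+o_P(1))\sqrt N .$$

Since $\hat w(r)$ is nondecreasing and $\hat w(r)/r$ is nonincreasing, the second estimate also holds at the deterministic point $r=C_1N^{-a/2}$. By (2), $\hat w(r)/r$ has variance at most one. Hence
$$w(r)/r\sim C_2\sqrt N=C_2(r/C_1)^{-1/a}.\qquad∎$$
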